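\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\AR}{AR}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Adversarial Tradeoffs in State Estimation without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small adversarial perturbations of the measurements can inflate the error of a linear estimator. The main theorem of Zhang, Lee, Hassani and Matni bounds this inflation from above and below, with matching first-order terms. Their proof uses the S-lemma, Schur complements and a Neumann series. We prove the theorem by expanding a square and evaluating one explicit perturbation. The same step improves the lower bound, making it exact whenever the nonzero singular values of the estimator are equal. We then revisit the two applications to Kalman filtering. The lower bound in terms of the observability gramian has a short proof in a stronger form, once an indexing misprint is corrected. The upper bound in terms of the gramian is false as stated: we give a two-state counterexample and prove replacements.
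\end{abstract}

\section{Introduction}

Models that are accurate on clean data can fail under small, deliberately chosen input perturbations \citep{goodfellow}. In linear regression with a scalar output, the worst perturbation has a closed form, and its cost is known exactly \citep{javanmard}. State estimation has a vector output, and the worst perturbation is then the solution of a non-convex quadratic program. \citet{zhang} dualize this program to obtain a two-sided bound on the gap between the adversarial and standard risks of any linear estimator. This is their Theorem~3.1, from which all of their tradeoff bounds are derived.

In this paper, we show that the program need not be solved or dualized. The increase in loss is a linear function of the perturbation plus a nonnegative quadratic one. The theorem asks for the exact maximum of the linear part, but only for eigenvalue bounds on the quadratic part. It therefore suffices to try the perturbation that maximizes the linear part.

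Our contributions are the following:
\begin{itemize}
\item We prove Theorem~3.1 of \citet{zhang} in full, in a few lines. In the lower bound, the smallest eigenvalue of $L^\top L$ is replaced by its smallest \emph{nonzero} eigenvalue.
\item We give a short proof of their gramian lower bound (their Theorem~3.2, with a misprint corrected). It holds with the spectral norm of the gramian in place of the larger Frobenius norm.
\item We show that their gramian upper bound (their Theorem~3.3) fails, locate the incorrect step, and prove two valid upper bounds.
\end{itemize}

Section~\ref{sec:setup} sets up the filtering problem. Section~\ref{sec:bounds} proves the main theorem and states its consequences for the Kalman estimator, whose proofs are in Appendix~\ref{app}. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes.

\subsection{Related Work}

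\textbf{Adversarial risk of linear models:}
For scalar outputs, the exact adversarial risk appears in \citet{javanmard} and \citet{xing}. The argument closest to ours is that of \citet[Lemma~1]{ribeiro}, who treat this case by expanding the square and using equality in H\"older's inequality. For vector outputs, the only earlier proof of the two-sided bound that we know is that of \citet{zhang}. It passes to an epigraph formulation, applies the S-lemma and a Schur complement to reach a one-variable minimization, bounds a resolvent by a Neumann series, and optimizes a relaxation. \citet{krainovic} also work with this one-variable formulation, and note that the worst perturbation is explicit for multiples of a projection.

\textbf{Gradient attacks:}
Attacking along the gradient of the loss is a standard idea \citep{goodfellow,simon}, and so is controlling the remainder by curvature \citep{moosavi,finlay}. We claim neither idea. Our observation is that they already give the whole vector-valued theorem, with its exact constants and at every budget, although the gradient attack is generally not optimal.

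\textbf{Estimation and observability:}
Our filtering bounds follow the outline of \citet{zhang}, who reduce the gap to norms of the estimator and then bound those norms. We also use two familiar devices: comparison of the Kalman estimator with a suboptimal one (see, e.g., \citealp{majda}), and the bidiagonal form of the dynamics \citep{aravkin}. \citet{rafi} observed in path planning that the observability gramian can be a misleading proxy for estimation performance. \citet{lee} study a different, infinite-horizon tradeoff, which our counterexamples do not address.

\section{Adversarially Robust Kalman Filtering}\label{sec:setup}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ for the Frobenius norm. The smallest nonzero singular value of a matrix $L$ is $\sigma_+(L)$, with $\sigma_+(0):=0$.

\subsection{State Estimation and Observability}

Consider the system
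\[
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\R^n,\quad y_t\in\R^p,
\]
where $x_0$, the $w_t$ and the $v_t$ are independent centered Gaussians with covariances $\Sigma_0,\Sigma_w,\Sigma_v\succ0$. Fix $0\le k\le N$, and let $Y$ and $V$ stack $y_0,\dots,y_N$ and $v_0,\dots,v_N$. With $\xi_0:=x_0$ and $\xi_j:=w_{j-1}$ for $j\geq1$, we have
\begin{equation}\label{eq:stack}
x_k=\sum_{j=0}^k A^{k-j}\xi_j,\qquad Y=\sum_{j=0}^N\calO^{(j)}\xi_j+V.
\end{equation}
Here block row $t\in\{0,\dots,N\}$ of $\calO^{(j)}$ is $CA^{t-j}$ if $t\ge j$, and zero otherwise. Thus $\calO:=\calO^{(0)}$ is the observability matrix, and $W_o:=\calO^\top\calO$ is the \emph{$N$-step observability gramian}. Since $\calO^{(j)}$ is a submatrix of $\calO$ padded with zeros,
\begin{equation}\label{eq:shift}
\norm{\calO^{(j)}}^2\le\norm{W_o}.
\end{equation}

\begin{assumption}
The pair $(A,C)$ is observable and $N\ge n-1$, so that $W_o\succ0$.
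\end{assumption}

\subsection{Kalman Filtering and Smoothing}

The Kalman estimator $\hat L_k$ minimizes $\Ex\norm{x_k-LY}^2$ over $L\in\R^{n\times p(N+1)}$. It is a filter when $k=N$ and a smoother when $k<N$. Setting the gradient to zero gives the normal equations
\begin{equation}\label{eq:normal}
\hat L_k\Cov(Y)=\Ex[x_kY^\top].
\end{equation}
We denote the state covariance by $P_k:=\Cov(x_k)=A^k\Sigma_0(A^k)^\top+\sum_{i=0}^{k-1}A^i\Sigma_w(A^i)^\top$.

\section{Robustness-Accuracy Tradeoffs}\label{sec:bounds}

Let $x\in\R^n$ and $y\in\R^m$ be any square-integrable random vectors, and fix a budget $\eps>0$. The standard and adversarial risks of $L\in\R^{n\times m}$ are
\[
\SR(L):=\Ex\norm{x-Ly}^2,\qquad
\AR(L):=\Ex\Big[\max_{\norm{\delta}\le\eps}\norm{x-L(y+\delta)}^2\Big].
\]
This covers the Gaussian linear inverse problems of \citet{zhang}, as well as state estimation, where $(x,y)=(x_k,Y)$.

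\subsection{Tradeoffs for Linear Inverse Problems}

Since $\sigma_+(L)^2\ge\lambda_{\min}(L^\top L)$, the following statement contains both halves of Theorem~3.1 of \citet{zhang}.

\begin{theorem}\label{thm:main}
For every $L\in\R^{n\times m}$,
\begin{align}
\AR(L)-\SR(L)&\ge 2\eps\,\Ex\norm{L^\top(x-Ly)}+\eps^2\sigma_+(L)^2,\label{eq:lower}\\
\AR(L)-\SR(L)&\le 2\eps\,\Ex\norm{L^\top(x-Ly)}+\eps^2\lambda_{\max}(L^\top L).\label{eq:upper}
\end{align}
\end{theorem}

\begin{proof}
We may assume $L\ne0$. Fix $(x,y)$ and put $z:=L^\top(x-Ly)$. Expanding the square gives
\begin{equation}\label{eq:square}
\norm{x-L(y+\delta)}^2-\norm{x-Ly}^2=-2\delta^\top z+\norm{L\delta}^2.
\end{equation}
For $\norm{\delta}\le\eps$, this is at most $2\eps\norm{z}+\eps^2\lambda_{\max}(L^\top L)$ by Cauchy--Schwarz. Next write $z=\norm{z}u$, with $u$ a unit vector in the row space of $L$ (any such vector if $z=0$). At $\delta=-\eps u$, the value of \eqref{eq:square} is
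\[
2\eps\norm{z}+\eps^2\norm{Lu}^2\ \ge\ 2\eps\norm{z}+\eps^2\sigma_+(L)^2 .
\]
The maximum of \eqref{eq:square} therefore lies between these two bounds. Take expectations.
\end{proof}

The improvement in \eqref{eq:lower} applies to every nonzero estimator with more measurements than states, because $\lambda_{\min}(L^\top L)=0$ when $m>n$. Identity \eqref{eq:square} also shows how little the upper bound loses.

\begin{corollary}\label{cor}
If the nonzero singular values of $L$ are all equal, in particular if $n=1$, then \eqref{eq:lower} and \eqref{eq:upper} are equalities. For every $L$,
\begin{equation}\label{eq:top}
\AR(L)-\SR(L)\ge\eps^2\norm{L}^2,
\end{equation}
and the right side of \eqref{eq:upper} is at most twice the gap.
\end{corollary}

\begin{proof}
In the first case the two bounds coincide. For \eqref{eq:top}, take $\delta=\pm\eps v$ in \eqref{eq:square}, where $v$ is a top right singular vector of $L$ and the sign makes $\delta^\top z\le0$. By \eqref{eq:lower} and \eqref{eq:top}, each term on the right of \eqref{eq:upper} is at most the gap.
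\end{proof}

\subsection{Bounding $\AR-\SR$ for State Estimation}

We now take $(x,y)=(x_k,Y)$. For ease of comparison, we state the results in the setting used by \citet{zhang}. Appendix~\ref{app} proves Lemma~\ref{lem} and Theorem~\ref{thm:lb} for arbitrary $A$ and arbitrary positive definite covariances.

\begin{assumption}\label{as:iso}
The covariances are $\Sigma_0=\sigma_0^2I$, $\Sigma_w=\sigma_w^2I$ and $\Sigma_v=\sigma_v^2I$, and $A=\rho Q$ with $Q$ orthogonal and $0\le\rho\le1$.
\end{assumption}

Set $\sigma_\vee:=\max\{\sigma_0,\sigma_w\}$ and $\sigma_\wedge:=\min\{\sigma_0,\sigma_w\}$. The state covariance is now $P_k=p_kI$, where
\begin{equation}\label{eq:pk}
p_k:=\rho^{2k}\sigma_0^2+\sigma_w^2\sum_{i=0}^{k-1}\rho^{2i}.
\end{equation}
We first bound the gap by norms of the estimator. This recovers Lemmas~3.2 and~3.3 of \citet{zhang}.

\begin{lemma}\label{lem}
For every $L\in\R^{n\times p(N+1)}$,
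\[
2\sqrt{\frac2\pi}\,\frac{\eps\sigma_v}{\sqrt n}\norm{L}_F^2
\ \le\ \AR(L)-\SR(L)\ \le\ 2\eps\norm{L}\sqrt{\SR(L)}+\eps^2\norm{L}^2.
\]
\end{lemma}

Taking norms in the normal equations \eqref{eq:normal} then brings in the gramian.

\begin{theorem}\label{thm:lb}
The Kalman estimator satisfies
\[
\AR(\hat L_k)-\SR(\hat L_k)\ge
2\sqrt{\frac2\pi}\,\frac{\eps\sigma_v}{\sqrt n}\norm{C}_F^2
\left(\frac{p_k}{(N+1)\sigma_\vee^2\norm{W_o}+\sigma_v^2}\right)^2.
\]
\end{theorem}

Since $\norm{W_o}\le\norm{W_o}_F$, this implies Theorem~3.2 of \citet{zhang}, subject to one correction. For $\rho<1$, their main text runs the sum in \eqref{eq:pk} up to $i=k$. Their appendix uses $P_k$, as we do, and Section~\ref{sec:examples} shows that the bound is false with the extra term.

We turn to upper bounds. Let
\[
M:=\begin{bmatrix}\sigma_0\calO^{(0)}&\sigma_w\calO^{(1)}&\cdots&\sigma_w\calO^{(N)}\end{bmatrix},
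\]
so that $MM^\top$ is the covariance of the noiseless measurements $Y-V$.

\begin{theorem}\label{thm:ub}
\emph{(a)} Let $0<s\le\sigma_+(M)$; the choice $s=\sigma_\wedge\sigma_+(C)/(1+\rho)$ is always allowed. With $\kappa=1/s$,
\[
\AR(\hat L_k)-\SR(\hat L_k)\le\eps\kappa p_k\big(2\sqrt n+\eps\kappa\big).
\]
If $s\ge\sigma_v$, the same bound holds with $\kappa=s/(s^2+\sigma_v^2)$.

\emph{(b)} With $\chi:=\lambda_{\max}(W_o)/\lambda_{\min}(W_o)$,
\[
\AR(\hat L_k)-\SR(\hat L_k)\le n\eps(2\sigma_v+\eps)
\left(\frac{\rho^{2k}}{\lambda_{\min}(W_o)}+\frac{4N\chi\,\sigma_w^2}{\sigma_v^2}\right).
\]
\end{theorem}

Part~(a) repairs the argument for Theorem~3.3 of \citet{zhang}, which uses a value of $s$ that can exceed $\sigma_+(M)$. Part~(b) retains their conclusion that a uniformly large gramian gives a small gap, up to a term due to process noise. We show next that this term cannot be dropped.

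\section{Counterexamples}\label{sec:examples}

\paragraph{A Large Gramian Does Not Force a Small Gap}
When $\rho=\sigma_0=\sigma_w=\sigma_v=1$, Theorem~3.3 of \citet{zhang} asserts that
\begin{equation}\label{eq:false}
\AR(\hat L_k)-\SR(\hat L_k)\le\eps a(k+1)\Big(2\sqrt{n(1+a^2)}+\eps a\Big),
\qquad a:=\lambda_{\min}(W_o)^{-1/2}.
\end{equation}
Take $n=p=2$, $k=N=1$, $c\geq1$, and
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
C=\begin{bmatrix}c&0\\0&1\end{bmatrix}.
\]
Then $W_o=(c^2+1)I$, so the right side of \eqref{eq:false} tends to zero as $c\to\infty$.

Let a second subscript denote a coordinate. The three variables
\[
x_{1,2}=x_{0,1}+w_{0,2},\qquad y_{0,1}=cx_{0,1}+v_{0,1},\qquad y_{1,2}=x_{1,2}+v_{1,2}
\]
are jointly independent of the other two measurements. By \eqref{eq:normal}, the estimate of $x_{1,2}$ weights $(y_{0,1},y_{1,2})$ by
\[
\begin{bmatrix}c&2\end{bmatrix}
\begin{bmatrix}c^2+1&c\\c&3\end{bmatrix}^{-1}
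=\frac1{2c^2+3}\begin{bmatrix}c&c^2+2\end{bmatrix}.
\]
The last weight exceeds $1/2$, so by \eqref{eq:top} the gap exceeds $\eps^2/4$ for all $c$. Hence, for each $\eps>0$, \eqref{eq:false} fails once $c$ is large. At $\eps=1$ and $c=100$, the gap is above $0.25$ and the asserted bound is below $0.06$. The second bound in their theorem is smaller and its hypothesis holds here, so it fails too.

The incorrect step is the inequality $\sigma_+(M)\ge\sigma_\wedge^2\lambda_{\min}(W_o)^{1/2}$. In this example $MM^\top$ is invertible and has a diagonal entry equal to $1$, so $\sigma_+(M)\le1$. The gramian measures how well the initial state is seen. The filter must also track the later disturbance $w_{0,2}$, which reaches only the weak sensor.

\paragraph{Misprints in the Lower Bound}
Let $n=p=1$, $k=N=0$ and $\sigma_w=1$, so that $\hat L_0=\sigma_0^2C/(\sigma_0^2C^2+\sigma_v^2)$ and $\SR(\hat L_0)\le\sigma_0^2$. First take $\rho<1$, $C=\sigma_v=1$ and $\sigma_0\to0$. The gap tends to zero by Lemma~\ref{lem}. With the extra term $i=k$ in \eqref{eq:pk}, the lower bound would tend to $\eps/\sqrt{2\pi}$.

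The general statement in the appendix of \citet{zhang} has a different misprint: in the isotropic case it has $\sigma_v^2$ in the prefactor and $\sigma_\vee^4$ in the denominator. For $\sigma_0=1$ and $C=\sigma_v\to\infty$, that bound equals $\eps/\sqrt{2\pi}$, while the gap again tends to zero. Theorem~\ref{thm:lb} uses the powers in their main text.

\section{Conclusion}\label{sec:conclusion}

The two-sided bound on the adversarial risk of a linear estimator follows from one identity and one explicit perturbation. For the Kalman estimator, Jensen's inequality and the normal equations then give the gramian lower bound. An upper bound must also account for process noise that enters after the initial time. We have not tried to optimize the dependence of Theorem~\ref{thm:ub}(b) on the horizon or on the condition number of the gramian.

\appendix
\section{General Statements and Proofs for Section~\ref{sec:bounds}}\label{app}

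The first two subsections do not use Assumption~\ref{as:iso}. In them we set $\sigma_v^2:=\lambda_{\min}(\Sigma_v)$ and $\sigma_\vee^2:=\max\{\norm{\Sigma_0},\norm{\Sigma_w}\}$, which agrees with the earlier notation in the isotropic case.

\subsection{Proof of Lemma~\ref{lem}}

Let $e:=x_k-LY$ and $z:=L^\top e$. The upper bound follows from \eqref{eq:upper} and $\Ex\norm{z}\le\norm{L}\,(\Ex\norm{e}^2)^{1/2}$.

For the lower bound, \eqref{eq:stack} expresses $e$ as $-LV$ plus a vector independent of $V$. Hence
\begin{equation}\label{eq:cov}
\Cov(e)\succeq\sigma_v^2LL^\top.
\end{equation}
By \eqref{eq:cov} and Cauchy--Schwarz on the $n$ eigenvalues of $LL^\top$,
\[
\Ex\norm{z}^2=\tr\big(L^\top\Cov(e)L\big)\ge\sigma_v^2\tr\big((LL^\top)^2\big)\ge\frac{\sigma_v^2}{n}\norm{L}_F^4.
\]
Each coordinate $z_i$ is a centered Gaussian, so $(\Ex|z_i|)^2=\frac2\pi\Ex z_i^2$. Jensen's inequality for the norm of the vector $(|z_i|)_i$ gives the standard moment comparison
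\[
\Ex\norm{z}\ge\Big(\sum_i(\Ex|z_i|)^2\Big)^{1/2}=\sqrt{\frac2\pi}\,\big(\Ex\norm{z}^2\big)^{1/2}.
\]
Substitute the last two displays into \eqref{eq:lower}. \qed

\subsection{General Statement of Theorem~\ref{thm:lb}}

\textbf{Theorem~\ref{thm:lb}.} \emph{For arbitrary $A$ and $\Sigma_0,\Sigma_w,\Sigma_v\succ0$,}
\[
\AR(\hat L_k)-\SR(\hat L_k)\ge
2\sqrt{\frac2\pi}\,\frac{\eps\sigma_v}{\sqrt n}\norm{C}_F^2
\left(\frac{\lambda_{\min}(P_k)}{(N+1)\sigma_\vee^2\norm{W_o}+\norm{\Sigma_v}}\right)^2.
\]

\begin{proof}
One block of $\Ex[x_kY^\top]$ is $\Ex[x_ky_k^\top]=P_kC^\top$. Thus \eqref{eq:normal} gives
\[
\lambda_{\min}(P_k)\norm{C}_F\le\norm{P_kC^\top}_F\le\norm{\hat L_k\Cov(Y)}_F\le\norm{\hat L_k}_F\norm{\Cov(Y)}.
\]
The summands of $Y$ in \eqref{eq:stack} are independent, so \eqref{eq:shift} gives $\norm{\Cov(Y)}\le(N+1)\sigma_\vee^2\norm{W_o}+\norm{\Sigma_v}$. Insert the resulting lower bound on $\norm{\hat L_k}_F$ into Lemma~\ref{lem}.
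\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

\textbf{Part (a).} Normalizing the $\xi_j$ in \eqref{eq:stack}, write $x_k=Hg$ and $Y=Mg+V$, where $g$ is a standard Gaussian independent of $V$ and $HH^\top=p_kI$. By \eqref{eq:normal},
\[
\hat L_k=H\cdot M^\top(MM^\top+\sigma_v^2I)^{-1}.
\]
The nonzero singular values of the second factor are $t/(t^2+\sigma_v^2)$, where $t\ge s$ ranges over the nonzero singular values of $M$. This function of $t$ is at most $1/t$, and it decreases for $t\ge\sigma_v$. So $\norm{\hat L_k}\le\kappa\sqrt{p_k}$ for either choice of $\kappa$. Also $\SR(\hat L_k)\le\SR(0)=np_k$, and Lemma~\ref{lem} gives the bound.

It remains to check the explicit choice of $s$. Let $X$ and $\xi$ stack $x_0,\dots,x_N$ and $\xi_0,\dots,\xi_N$. Then $DX=\xi$, where $D$ has blocks $I$ on the diagonal, $-A$ just below it, and zero elsewhere. Since $\norm{D}\le1+\rho$, we have $\Cov(X)\succeq\sigma_\wedge^2(1+\rho)^{-2}I$. With $\bar C:=I_{N+1}\otimes C$, it follows that
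\[
MM^\top=\bar C\Cov(X)\bar C^\top\succeq\frac{\sigma_\wedge^2}{(1+\rho)^2}\,\bar C\bar C^\top.
\]
Both sides have kernel $\ker\bar C^\top$, so $\sigma_+(M)\ge\sigma_\wedge\sigma_+(C)/(1+\rho)$.

\medskip\noindent
\textbf{Part (b).} Taking traces in \eqref{eq:cov} gives $\sigma_v^2\norm{L}^2\le\SR(L)$. By Lemma~\ref{lem},
\begin{equation}\label{eq:relative}
\AR(\hat L_k)-\SR(\hat L_k)\le\frac{\eps(2\sigma_v+\eps)}{\sigma_v^2}\,\SR(\hat L_k).
\end{equation}
We compare $\hat L_k$ with $L_\star:=A^kW_o^{-1}\calO^\top$, which satisfies $L_\star\calO=A^k$ and $\norm{L_\star}^2=\rho^{2k}/\lambda_{\min}(W_o)$. By \eqref{eq:stack}, the initial state cancels from its error:
\[
x_k-L_\star Y=\sum_{j=1}^kA^{k-j}\xi_j-\sum_{j=1}^NL_\star\calO^{(j)}\xi_j-L_\star V.
\]
By \eqref{eq:shift}, the total coefficient of each $\xi_j$ has norm at most $1+\sqrt\chi\le2\sqrt\chi$. All coefficients have $n$ rows, so independence gives
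\[
\SR(\hat L_k)\le\SR(L_\star)\le n\left(4N\chi\,\sigma_w^2+\frac{\rho^{2k}\sigma_v^2}{\lambda_{\min}(W_o)}\right).
\]
Substituting into \eqref{eq:relative} completes the proof. \qed

\end{document}
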